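\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\eps{\varepsilon}
\def\Gad{\Gamma_{\rm ad}}
\def\Gna{\Gamma_{\rm na}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Budget-optimal Adaptive Crowdsourcing\\ under the Permutation-based Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A requester who buys labels from a crowd pays for every answer, and repeats questions in order to correct mistakes. She needs to know how many answers a target accuracy requires, and how many she can save by assigning tasks adaptively. Khetan and Oh studied these questions under a rank-one model. They left open the nonparametric permutation-based model, which replaces the rank-one formula by an unknown ranking of the tasks and of the workers.

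We determine the minimax budget of adaptive crowdsourcing under that model, up to universal constant factors in the budget and in the error. The result holds for every number of tasks, every profile of task difficulties, and every limit on the number of tasks per worker. It is attained by a polynomial-time scheme that is told nothing about the crowd. Adaptivity turns out to matter more than the rank-one theory suggests. In a regime where that theory gives no gain, the budget for error $\eps$ grows as $\log(1/\eps)$ with adaptivity and as $1/\eps$ without it. The largest possible minimax gain is of order $\eps^{-2}$. In the limit of many tasks, we also characterize the budget of each individual crowd, up to constants and a doubling of the number of tasks per worker.
\end{abstract}

\section{Introduction}

On a crowdsourcing platform, a requester posts small batches of questions, and each batch is answered by whichever worker happens to take it. Many of the answers are wrong, so each question is asked several times. Since every answer is paid for, the design problem is to reach a given accuracy with as few answers as possible.

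Two kinds of heterogeneity can be exploited. Workers differ in skill, so their answers should be weighted. Tasks differ in difficulty, so hard tasks should receive more answers. In a rank-one model these two issues separate, because a worker's skill is a single multiplier that can be measured on any task. In general they do not. If everybody does equally well on the easy tasks, those tasks say nothing about who can be trusted on the hard ones. The requester must then find the hard tasks and put them in front of the same worker. This paper computes what that costs.

\subsection{Model and problem formulation}

\noindent{\bf Task assignment and inference.}
We use the protocol of \cite{KOS14,KO16}. There are $m$ tasks with unknown labels $t\in\{\pm1\}^m$. At step $j$ the requester chooses a nonempty set $T_j\subseteq[m]$ with $|T_j|\le r$, and a new worker returns an answer $A_{ij}\in\{\pm1\}$ for each $i\in T_j$. We call $r\in[m]$ the {\em load}. The requester eventually stops and outputs labels $\hat t$. A scheme is {\em adaptive} if the sets and the stopping time may depend on earlier answers, and {\em non-adaptive} otherwise. Its {\em budget} is $\E\sum_j|T_j|$.

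\medskip\noindent{\bf Worker responses.}
Workers have i.i.d.\ hidden types $u_j$, and task $i$ has a function $f_i$ from types to $[0,1]$. Given the types, the answers are independent and
\begin{equation}\label{eq:model}
\P[A_{ij}=t_i\mid u_j]\;=\;\frac{1+f_i(u_j)}2 .
\end{equation}
The law of the types and the functions $f_i$ together form a {\em crowd}. The crowd is {\em ordered} if for any two tasks, either $f_i\le f_{i'}$ everywhere or $f_i\ge f_{i'}$ everywhere. It is {\em permutation-based} if, in addition, the types can be ranked so that all the $f_i$ are monotone. Neither ranking is known.

This is the model of \cite{SBW16}, with each arriving worker drawn from the pool. As in the minimax theorem of that paper, no worker is worse than a fair coin. With this restriction, it contains the Dawid--Skene model $f_i=2p-1$ \cite{DS79}, its generalization $f_i=|2q_i-1|(2p-1)$ studied in \cite{KO16}, and the logistic model of \cite{W09}. The matrix $(f_i(u_j))$ may have any rank. Our upper bounds hold for all ordered crowds, and our minimax lower bounds use only permutation-based crowds.

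\medskip\noindent{\bf Task difficulty.}
Write $\ip{f}{g}=\E[f(u)g(u)]$ and $\|f\|^2=\ip ff$. The {\em quality} of task $i$ is $\|f_i\|^2$, so hard tasks have small quality. A {\em profile} is a sequence $0<\lambda_1\le\dots\le\lambda_m\le1$. Let $\mathcal C(\lambda)$ be the class of ordered crowds whose $k$-th smallest quality is at least $\lambda_k$ for every $k$.

\medskip\noindent{\bf Performance measure.}
The error of a scheme is $\frac1m\sum_i\P[\hat t_i\ne t_i]$. Let $\Gad(\eps)$ be the infimum of those $\Gamma$ for which some adaptive scheme with load $r$ has budget at most $\Gamma$ and error at most $\eps$, for all $t$ and all crowds in $\mathcal C(\lambda)$. Define $\Gna(\eps)$ in the same way for non-adaptive schemes.

\subsection{Related work}

Karger, Oh and Shah \cite{KOS14} treated the Dawid--Skene model, where all tasks have a common quality $\sigma^2$. For a large enough load, the minimax budget is of order $(m/\sigma^2)\log(1/\eps)$ with or without adaptivity. Khetan and Oh \cite{KO16} allowed rank-one heterogeneity. They found that the adaptive budget is governed by the harmonic mean of the qualities, and the non-adaptive budget by their minimum. Their adaptive guarantee is asymptotic in $m$. It assumes a bounded range of difficulties, a known quantized prior, and an oracle for the average difficulty of the remaining tasks. They name three open directions: the permutation-based model, a finite number of answers per task, and the removal of the oracle. Theorems~\ref{thm:lb} and~\ref{thm:ub} address all three.

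Shah, Balakrishnan and Wainwright \cite{SBW16} introduced the permutation-based model. For a random non-adaptive assignment, they found the minimax rate of a difficulty-weighted loss up to logarithmic factors. That rate is inversely proportional to the number of answers per task. Pilliat \cite{P25} gave a minimax optimal polynomial-time method for recovering the labels from randomly observed answers, assuming only that the workers are ranked. Ranking and matrix estimation are studied in \cite{LM20,PCV23}. These works do not optimize the assignment. Schemes for finitely many task types appear in \cite{HJV13}, which uses questions with known answers, and in \cite{SL18}.

Several of our tools are borrowed. Removing confident tasks in rounds and reweighting the workers on the rest is the approach of \cite{KO16}; see also \cite{EMM06} for elimination and \cite{P25} for iterated weighted voting. Excluding an answer from its own weight comes from \cite{KOS14}. We use the semidefinite relaxation of \cite{GW95}, and analyze it through Grothendieck's inequality as in \cite{GV16}. Having the crowd produce its own test questions, as we do in Section~\ref{sec:ind}, is proposed in \cite{AAK14}.

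\subsection{Contributions}

Define
\begin{equation}\label{eq:psi}
\kappa(x,s)=\frac1x+\frac1{sx^2},\qquad
\Psi(\eps)=\sum_{k>\eps m}\kappa(\lambda_k,r)\log\frac{k}{\eps m}\;+\;\max_{k>\eps m}\frac1{\lambda_k^2}\log\frac k{\eps m}.
\end{equation}
Our main result is that, for all $m$ and $r$, all $\eps<1/4$ and all profiles with $\lambda_m\le1/4$,
\[
c\,\Psi(4\eps)\;\le\;\Gad(\eps)\;\le\;C\,\Psi(\eps/50).
\]
The condition on $\lambda_m$ excludes nearly perfect crowds and is used only in the lower bound. The scheme that attains the upper bound does not know the profile. When $r$ and $\eps m$ are large enough, it is also optimal for each individual crowd whose answers are bounded away from perfect.

We then bound the non-adaptive budget. The bounds are tight for a constant profile, and within a factor $\log(1/\eps)$ for every profile. They give an exponential separation in the dependence on $\eps$, and they determine the largest minimax gain from adaptivity. Finally, we treat individual crowds at small loads in the limit of many tasks.

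\subsection{Outline and notations}

Section~\ref{sec:ad} covers the adaptive scenario. Section~\ref{sec:na} describes the inner loop and covers the non-adaptive scenario. Section~\ref{sec:ind} concerns individual crowds, Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:disc} lists what remains open.

The letters $c$ and $C$ denote positive universal constants that may change between occurrences. The constants $c_0$ and $C_1$ are fixed. We write $a\asymp b$ when $cb\le a\le Cb$. The Euclidean norm is $|\cdot|$, and $x_+=\max(x,0)$. For a set of tasks $M$, we put $\bar f_M=\frac1{|M|}\sum_{i\in M}f_i$.

\section{Main Results under the Adaptive Scenario}\label{sec:ad}

\subsection{Fundamental limit under the adaptive scenario}

\begin{theorem}\label{thm:lb}
If $\lambda_m\le1/4$ and $\eps<1/4$, then $\Gad(\eps)\ge c\,\Psi(4\eps)$.
\end{theorem}

The proof is in Section~\ref{sec:pf-lb}. Each of the three parts of \eqref{eq:psi} has its own cause. The terms $1/\lambda_k$ would be paid even if every worker's type were revealed with her answers. The terms $1/(r\lambda_k^2)$ are paid because $r$ answers cannot distinguish a worker of bias $r^{-1/2}$ from a coin. The last term is a start-up cost that no load removes, since a small group of hard tasks may have only one another with which to test the workers.

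\subsection{Upper bound on the required budget}

Algorithm~\ref{alg:main} keeps a set $M$ of unlabelled tasks. It calls an inner loop $\textsc{Score}(M,\ell)$, given in Section~\ref{sec:na}, which collects at most $4|M|\ell$ new answers and returns a score $x_i$ for each $i\in M$.

\begin{algorithm}[ht]
\caption{Adaptive assignment and inference}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE number of tasks $m$, load $r$, target error $\eps$, budget $\Gamma\ge8m$
\STATE $M\leftarrow[m]$, \ $k_0\leftarrow16\eps m/50$
\FOR{$a=0,1,2,\dots$}
\STATE If $|M|\le k_0$, label $M$ arbitrarily and stop.
\STATE If $|M|\le\min(r,2^a)$, label $M$ by the signs of $\textsc{Score}(M,\lfloor\Gamma/(8|M|)\rfloor)$ and stop. \label{ln:final}
\STATE $\gamma\leftarrow2^{-a}$, \ $\kappa_a\leftarrow\kappa(\gamma,r)$, \ $\omega_a\leftarrow\Gamma/(k_0\kappa_a)$, \ $\ell\leftarrow\lceil C_1\kappa_a\log(e\omega_a|M|/k_0)\rceil$
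\STATE If $\omega_a<1$, or the sum of $4|M|\ell$ over rounds $0,\dots,a$ exceeds $\Gamma/2$, label $M$ arbitrarily and stop. \label{ln:cap}
\STATE $x\leftarrow\textsc{Score}(M,\ell)$ \label{ln:score}
\STATE $M'\leftarrow\{i\in M:|x_i|\le\gamma/100\}$
\STATE If $|M'|<|M|/2$, then $M'\leftarrow\{i\in M:|x_i|\le\gamma/1000\}$. \label{ln:low}
\STATE Set $\hat t_i={\rm sign}(x_i)$ for $i\in M\setminus M'$, and $M\leftarrow M'$. \label{ln:update}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsubsection{The adaptive approach: overview}

One would like round $a$ to remove every task of quality above $2^{-a}$. But a few such tasks may be hidden among many harder ones that do not help to test the workers. We therefore maintain the weaker invariant
\begin{equation}\label{eq:inv}
\|\bar f_M\|^2\le2^{-a}\qquad\text{at the start of round }a .
\end{equation}
The inner loop gives a worker of type $u$ an expected weight that is roughly at least $\bar f_M(u)$. It thus exposes the tasks that are correlated with $\bar f_M$, and removing them shrinks $\|\sum_{i\in M}f_i\|$ by a constant factor.

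If half of the tasks remain, the average shrinks as well. If fewer remain, the order of the tasks implies that every task of quality at least $\gamma/4$ is close to the threshold or above it, and line~\ref{ln:low} removes them all. Either way one round per scale is enough, which is why no logarithmic factor is lost. Once $M$ is small, line~\ref{ln:final} handles all the remaining scales together.

\subsubsection{Performance guarantee}

\begin{theorem}\label{thm:ub}
Let $C_1$ be a large enough universal constant, and let $0<\eps<1$. Algorithm~\ref{alg:main} has load $r$, never collects more than $\Gamma$ answers, and runs in time polynomial in $m$ and $\Gamma$. For every profile with $\Gamma\ge C\,\Psi(\eps/50)$, every crowd in $\mathcal C(\lambda)$ and every $t$, its error is at most $\eps$.
\end{theorem}

The proof is in Section~\ref{sec:pf-ub}. For large loads only the first part of \eqref{eq:psi} matters. Denote it by $\Psi_0(\eps)=\sum_{k>\eps m}\lambda_k^{-1}\log(k/\eps m)$.

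\begin{corollary}\label{cor:oracle}
Let $\eps<1/4$. Fix an ordered crowd with $f_i\le\rho<1$, and let $\lambda$ list its qualities. Any scheme with error at most $\eps$ for all $t$, even one designed for this crowd, needs budget at least $\frac{1-\rho^2}2\Psi_0(4\eps)$ for some $t$. If $\min(r,\eps m)\ge1/\lambda_{\lceil\eps m/50\rceil}$, then Algorithm~\ref{alg:main} has error at most $\eps$ whenever $\Gamma\ge C\Psi_0(\eps/100)$.
\end{corollary}

Note that $\Psi_0(\eps)$ is at most $m\log(1/\eps)$ divided by the harmonic mean of the qualities. So the budget found in \cite{KO16} is attainable without the rank-one assumption, at finite $m$, and with no prior information.

\section{Analysis of the inner loop and the minimax budget under the non-adaptive scenario}\label{sec:na}

\noindent{\bf Task assignment.}
Let $s=\min(r,|M|)$, $B=\lceil|M|/s\rceil$ and $N=sB$, so that $|M|\le N<2|M|$. Place the tasks of $M$ arbitrarily in $s$ blocks of $B$ slots each, leaving $N-|M|$ slots empty. For each worker, draw one uniform slot from each block independently, and assign her the tasks in those slots. Put $Y_{ij}=A_{ij}$ if worker $j$ receives task $i$, and $Y_{ij}=0$ otherwise.

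\medskip\noindent{\bf Inference algorithm.}
For unit vectors $v=(v_i)_{i\in M}$ in $\mathbb R^{|M|}$, let $Z_j(v)=\frac1s\sum_iY_{ij}v_i$. The vector $v_i$ is a relaxed guess of $t_i$, and $|Z_j(v)|$ measures how consistent worker $j$ is with these guesses. The maximization in Algorithm~\ref{alg:score} is a semidefinite program in the Gram matrix of $v$.

\begin{algorithm}[ht]
\caption{$\textsc{Score}(M,\ell)$}\label{alg:score}
\begin{algorithmic}[1]
\STATE Let $n=B\ell$, and recruit $2n$ workers with the assignment above.
\STATE Find unit vectors $v$ that maximize $\frac1n\sum_{j\le n}|Z_j(v)|^2$ to within an additive $1/\ell$.
\STATE Return $x_i=\frac1\ell\sum_{j=n+1}^{2n}w_{ij}Y_{ij}$, where $w_{ij}=|Z_j(v)-Y_{ij}v_i/s|+2/s$.
\end{algorithmic}
\end{algorithm}

\subsection{Performance guarantee}

The inner loop need not recover the labels through $v$, and it needs no eigenvalue gap. The following lemma does not even use the order of the tasks.

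\begin{lemma}\label{lem:inner}
Consider any crowd, and let $\nu\ge\max(\|\bar f_M\|^2,1/s)$. The first $n$ workers determine a function $W\ge0$ of the type, and numbers $b_i$ with $\ip W{f_i}\le b_i\le3\ip W{f_i}$, such that for all $0<\tau\le\nu$ and $i\in M$,
\[
\P\big[\|(\tfrac12\bar f_M-W)_+\|^2>\tau\big]\le2e^{-c_0\ell\tau^2/\nu},\qquad
\P\big[|x_i-t_ib_i|>\tau\big]\le2e^{-c_0\ell\tau^2/\nu}.
\]
\end{lemma}

A non-adaptive scheme can split the tasks into fixed batches and run the rounds afterwards inside each batch, discarding the answers it does not need. This gives the following bound.

\begin{theorem}\label{thm:na-ub}
Let $0<\eps<1$ and $\lambda_*=\lambda_{\lceil\eps m/50\rceil}$. Then
\[
\Gna(\eps)\;\le\;Cm\left[\frac{\log(e/\eps)}{\lambda_*}+\frac1{\lambda_*^2}\log\Big(1+\frac1{\eps r}\Big)\right],
\]
and this budget is attained in polynomial time.
\end{theorem}

\subsection{Fundamental limit under the non-adaptive scenario}

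If $k$ hard tasks are hidden among easy ones, a batch chosen in advance contains only about $rk/m$ of them. That number replaces the load.

\begin{theorem}\label{thm:na-lb}
If $\lambda_m\le1/4$, then for every $k>4\eps m$,
\[
\Gna(\eps)\;\ge\;c\,m\,\kappa\big(\lambda_k,\max(1,rk/m)\big)\log\frac k{4\eps m}.
\]
\end{theorem}

Taking $k=\lceil\eps m/50\rceil$ at error $\eps/600$ shows that the bound of Theorem~\ref{thm:na-ub} is at most $C\log(e/\eps)\,\Gna(\eps/600)$. There is no logarithmic gap in the next two comparisons.

\begin{corollary}\label{cor:gain}
Let $\eps\le10^{-4}$.

(a) If all $\lambda_k$ equal $\lambda_*\le1/4$, then
\[
\frac{\Gad(\eps)}m\asymp\frac{\log(1/\eps)}{\lambda_*}+\frac{\log(1/\eps)}{r\lambda_*^2},\qquad
\frac{\Gna(\eps)}m\asymp\frac{\log(1/\eps)}{\lambda_*}+\frac{\log(1+1/(\eps r))}{\lambda_*^2}.
\]

(b) The supremum of $\Gna(600\eps)/\Gad(\eps)$ over $m$, $r$ and profiles with $\lambda_m\le1/4$ is of order $\eps^{-2}$.
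\end{corollary}

For example, take $r\asymp1/\lambda_*$ and $\eps\ge\lambda_*$ in part (a). For every $m\ge r$,
\[
\Gad(\eps)\asymp\frac m{\lambda_*}\log\frac1\eps,\qquad\qquad\Gna(\eps)\asymp\frac m{\lambda_*}\cdot\frac1\eps .
\]
Under the rank-one model, with all qualities at least $\lambda_*$ and a load of this order, the non-adaptive scheme of \cite[Theorem 3.1]{KO16} attains the logarithmic rate as $m\to\infty$. The separation therefore comes from leaving that model. In part (b), one factor $1/\eps$ is gained by not paying for easy tasks, and the other by gathering the hard tasks into the same batches.

\section{The budget of an individual crowd}\label{sec:ind}

At small loads, a particular crowd can be much cheaper than the worst crowd with its profile. We can identify its budget when the tasks are drawn from a fixed prior and $m\to\infty$.

Let $f_i=f_{y_i}$, where the $y_i$ are i.i.d.\ uniform on $(0,1)$. Errors and budgets are now also averaged over the $y_i$. Assume that $\mu_y=\E f_y(u)>0$ for all $y$. We allow either of two families:
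\begin{itemize}
\item ordered crowds, with $0\le f_y\le f_{y'}$ for $y\le y'$;
\item the full model of \cite{KO16}, with $f_y(u)=\alpha(y)\theta(u)$, where $\alpha>0$ is nondecreasing and $\theta$ may take negative values.
\end{itemize}
For $z\in(0,1)^{r-1}$, give a worker an exam of $r-1$ tasks with parameters $z$. Let $w_{y,z}$ be the conditional mean of $f_y(u)$ given which of her answers are correct. Define
\[
J_r(y)=\mathop{\rm ess\,sup}_z\,\E[w_{y,z}^2],\qquad\Phi_r(\eps)=\int_\eps^1\frac{\log(y/\eps)}{J_r(y)}\,dy .
\]
Thus $J_r(y)$ is the part of the quality $\|f_y\|^2$ that the best exam makes usable.

\begin{theorem}\label{thm:ind}
Fix $r$, $\eps<1/4$ and a family as above.

(a) If $|f_y|\le\rho<1$, any scheme with load $r$ and error at most $\eps$ for all $t$ needs budget at least $\frac{1-\rho^2}2\,m\,\Phi_r(4\eps)$ for some $t$.

(b) There is a scheme with load $2r$ that is given only $(m,r,\eps,\Gamma)$ and collects at most $\Gamma$ answers. If $\Gamma\ge Cm\,\Phi_r(\eps/100)$, its error is at most $\eps$ for all sufficiently large $m$.
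\end{theorem}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:lb}}\label{sec:pf-lb}

For $i\notin S$, let $A_S$ be one worker's answers on $S$, and put $J_i(S)=\E\big[\E[f_i(u)\mid A_S]^2\big]$. This number does not depend on $t$. In all the lower bounds we draw $t$ uniformly.

\begin{lemma}\label{lem:kl}
If $|f_i|\le\rho<1$, every scheme with finite budget satisfies
\[
\P[\hat t_i\ne t_i]\;\ge\;\frac14\exp\Big(-\frac2{1-\rho^2}\,\E\sum_{j:\,i\in T_j}J_i(T_j\setminus\{i\})\Big).
\]
\end{lemma}

\begin{proof}
Let $t'$ be $t$ with coordinate $i$ flipped. A worker who does not receive task $i$ has the same law under both. If she receives $S\cup\{i\}$, then $A_S$ has the same law under both, and the conditional mean of her answer to $i$ is $\pm x$, where $x=\E[f_i\mid A_S]$. The conditional Kullback--Leibler divergence is $x\log\frac{1+x}{1-x}\le2x^2/(1-\rho^2)$.

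By the chain rule, the divergence $K$ between the two transcripts is at most $\frac2{1-\rho^2}\E_t\sum_{j:\,i\in T_j}J_i(T_j\setminus\{i\})$. The Bretagnolle--Huber inequality \cite[Lemma 2.6]{T09} says that the two error probabilities of any test sum to at least $\frac12e^{-K}$. Average over $t$ and apply Jensen's inequality.
\end{proof}

Suppose now that $J_k(S)\le1/d_k$ whenever $|S|<r$, where $d_1\ge\dots\ge d_m$. Let $\ell_k$ be the expected number of answers to task $k$, and put $X_k=2\ell_k/((1-\rho^2)d_k)$. If the error is at most $\eps$, Lemma~\ref{lem:kl} gives $\sum_ke^{-X_k}\le4\eps m$. Hence the $k$-th smallest of the $X$'s is at least $\log(k/4\eps m)$. By the rearrangement inequality,
\begin{equation}\label{eq:alloc}
\Gamma\;\ge\;\frac{1-\rho^2}2\sum_kd_kX_k\;\ge\;\frac{1-\rho^2}2\sum_{k>4\eps m}d_k\log\frac k{4\eps m}.
\end{equation}

\noindent{\bf The hard crowds.}
Let $u$ be uniform on $[0,1]$. Fix a real $s\ge1$ and let $\beta=1/(2\sqrt s)$. For $0<x\le1/4$, define
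\[
f^x(u)=\begin{cases}\sqrt x&\text{if }x\ge\beta^2,\\ \beta\,\mathbb I\{u\le x/\beta^2\}&\text{if }x<\beta^2.\end{cases}
\]
These functions are at most $1/2$, nondecreasing in $x$ and nonincreasing in $u$. Any collection of them is therefore a permutation-based crowd. They satisfy
\begin{equation}\label{eq:mean}
\|f^x\|^2=x,\qquad(\E f^x)^2=\min(x,4sx^2)\le5/\kappa(x,s).
\end{equation}

Let $P_u$ be the law of $A_S$ given $u$, and let $d$ be the number of nonconstant functions in $S$. Draw $u$ with density $f_i/\E f_i$, and draw $u'$ uniformly. Joint convexity of $(p,p')\mapsto p^2/p'$ gives
\begin{equation}\label{eq:J}
J_i(S)=(\E f_i)^2\sum_{A_S}\frac{(\E P_u(A_S))^2}{\E P_{u'}(A_S)}
\le(\E f_i)^2\,\E\sum_{A_S}\frac{P_u(A_S)^2}{P_{u'}(A_S)}
\le(\E f_i)^2e^{d/(3s)} .
\end{equation}
For the last step, note that the sum factors over the tasks in $S$. A constant function contributes $1$, and any other contributes at most $1+\beta^2/(1-\beta^2)\le1+1/(3s)$.

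\medskip\noindent{\bf The two parts of $\Psi$.}
First take $s=r$ and $f_k=f^{\lambda_k}$. By \eqref{eq:mean} and \eqref{eq:J}, inequality \eqref{eq:alloc} applies with $d_k=c\,\kappa(\lambda_k,r)$. This gives the sum in $\Psi(4\eps)$.

Next fix $k>4\eps m$ and take $s=k$. Give $k$ tasks the function $f^{\lambda_k}$, and give the others the constant $1/2$. This crowd lies in $\mathcal C(\lambda)$. Each of the $k$ tasks has $J_i(S)\le Ck\lambda_k^2$, and on average they receive at most $\Gamma/k$ answers each. Lemma~\ref{lem:kl} and Jensen's inequality give $\eps m\ge\frac k4e^{-C\lambda_k^2\Gamma}$. This gives the maximum in $\Psi(4\eps)$. \qed

\subsection{Proof of Theorem~\ref{thm:ub}}\label{sec:pf-ub}

We use Lemma~\ref{lem:inner}, which is proved in the next subsection, and two observations. First, if $\|(\frac12\bar f_M-W)_+\|^2\le\tau$, then Cauchy--Schwarz gives
\begin{equation}\label{eq:key}
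\ip W\phi\;\ge\;\tfrac12\ip{\bar f_M}\phi-\sqrt\tau\,\|\phi\|\qquad\text{for every }\phi\ge0 .
\end{equation}
Second, in an ordered crowd,
\begin{equation}\label{eq:median}
f_i\le2\bar f_M\qquad\text{for each of the $\lceil|M|/2\rceil$ hardest tasks of $M$,}
\end{equation}
because at least half of the functions in $M$ dominate such an $f_i$.

Call an execution of lines \ref{ln:score}--\ref{ln:update} an {\em ordinary round}. It {\em fails} if $|M'|>k_0$ and $\|\bar f_{M'}\|^2>\gamma/2$. Its {\em loss} is the number of wrong labels it outputs, plus $|M|$ if it fails.

\begin{lemma}\label{lem:round}
Suppose $|M|>k_0$ and $\|\bar f_M\|^2\le\gamma$. Put $\nu=\max(\gamma,1/s)$, $\tau=\gamma/1000$ and $\delta=2e^{-c_0\ell\tau^2/\nu}$. The expected loss of an ordinary round is at most $31\,\delta\,|M|^3/k_0^2$.
\end{lemma}

\begin{proof}
Let $D=\{i\in M:|x_i-t_ib_i|>\tau\}$ and $F=\sum_{i\in D}f_i$. Both thresholds are at least $\tau$, and $b_i\ge0$, so every wrongly labelled task is in $D$. By Lemma~\ref{lem:inner} and nonnegativity,
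\[
\E|D|\le\delta|M|,\qquad\E\|F\|^2\le|M|\,\E\ip F{\bar f_M}\le\delta|M|^2\gamma .
\]
By Lemma~\ref{lem:inner} and Markov's inequality, outside an event of probability $5\delta+25\delta|M|^2/k_0^2$ we have \eqref{eq:key}, $|D|\le|M|/4$ and $\|F\|\le k_0\sqrt\gamma/5$. It suffices to show that the round does not fail in that case. We claim that
\begin{equation}\label{eq:claim}
\Big\|\sum_{i\in M'\setminus D}f_i\Big\|\le\tfrac12|M'|\sqrt\gamma .
\end{equation}
If $|M'|>k_0$, the claim gives $\|\bar f_{M'}\|\le0.7\sqrt\gamma<\sqrt{\gamma/2}$, as required.

Suppose first that line~\ref{ln:low} keeps the higher threshold, so that $|M'|\ge|M|/2$. Let $\phi=\frac1{|M|}\sum_{i\in M'\setminus D}f_i$. Each task in this sum has $b_i\le0.011\gamma$. Since $\phi\le\bar f_M$, inequality \eqref{eq:key} gives
\[
0.011\gamma\;\ge\;\ip W\phi\;\ge\;\tfrac12\|\phi\|^2-\sqrt\tau\|\phi\|\;\ge\;\tfrac14\|\phi\|^2-\tau .
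\]
Hence $\|\phi\|^2\le0.048\gamma<\gamma/16$, and \eqref{eq:claim} follows.

Otherwise, the set $G=\{i\in M\setminus D:|x_i|>\gamma/100\}$ has at least $|M|/4$ elements. Each $i'\in G$ has $\ip W{f_{i'}}\ge b_{i'}/3\ge0.003\gamma$. Consider any $i\in M$ with $\|f_i\|\ge\sqrt\gamma/2$. If $f_i\ge f_{i'}$ for some $i'\in G$, then $\ip W{f_i}\ge0.003\gamma$. If not, all the functions in $G$ dominate $f_i$. Then $\bar f_M\ge f_i/4$, and \eqref{eq:key} gives
\[
\ip W{f_i}\ge\|f_i\|\big(\|f_i\|/8-\sqrt\tau\big)\ge0.015\gamma .
\]
In both cases $|x_i|\ge0.002\gamma$ unless $i\in D$. So every task in $M'\setminus D$ has $\|f_i\|<\sqrt\gamma/2$, which proves \eqref{eq:claim}.
\end{proof}

\begin{lemma}\label{lem:final}
Suppose $|M|\le r$ and $\|\bar f_M\|^2\le1/|M|$. The expected number of wrong signs in $\textsc{Score}(M,\ell)$ is at most $8\sum_{i\in M}\exp(-c\,\ell|M|\,\|f_i\|^4)$.
\end{lemma}

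\begin{proof}
Here $s=|M|$, and we take $\nu=1/|M|$. Number the tasks of $M$ from hardest to easiest. For task $i$, put $k=\lceil i/2\rceil$ and $\tau=\|f_k\|^2/64$. By \eqref{eq:median}, $f_k\le2\bar f_M$, and so $\tau\le\nu$. Outside the two events in Lemma~\ref{lem:inner}, inequality \eqref{eq:key} gives
\[
t_ix_i\ge\ip W{f_i}-\tau\ge\ip W{f_k}-\tau\ge\big(\tfrac14-\tfrac18-\tfrac1{64}\big)\|f_k\|^2>0 .
\]
Task $i$ is therefore wrong with probability at most $4\exp(-c\ell|M|\|f_k\|^4)$. Each $k$ occurs at most twice.
\end{proof}

We now prove the theorem. Ordinary rounds collect at most $\Gamma/2$ answers in total, and so does line~\ref{ln:final}. Since $\omega_{a+1}\le\omega_a/2$, the algorithm terminates. Each round solves one semidefinite program to accuracy $1/\ell$, so the running time is polynomial.

Write $q=\eps m/50$, so that $k_0=16q$, and write $\Psi=\Psi(\eps/50)$. Call a round {\em sound} if it and all earlier rounds start with $|M|>k_0$ and satisfy \eqref{eq:inv}. Round $0$ is sound.

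\medskip\noindent{\bf Line~\ref{ln:cap} never stops a sound round.}
Let $m_a$ be the size of $M$ at the start of a sound round $a$. There are at least $m_a/4$ integers $k$ with $m_a/4\le k\le\lceil m_a/2\rceil$. Each has $k/q\ge em_a/k_0$, and by \eqref{eq:median} each has $\lambda_k\le4\cdot2^{-a}$. Therefore
\[
m_a\log\frac{em_a}{k_0}\;\le\;4\sum_{k>q:\ \lambda_k\le4\cdot2^{-a}}\log\frac kq .
\]
Also, $\sum_{a:\,2^{-a}\ge\lambda_k/4}\kappa_a\le2\kappa(\lambda_k/4,r)\le32\kappa(\lambda_k,r)$. Summing over the sound rounds gives
\begin{equation}\label{eq:cost}
\sum_am_a\kappa_a\log\frac{em_a}{k_0}\le128\,\Psi .
\end{equation}
In particular, $\omega_a\ge1$ in every sound round once $\Gamma\ge128\Psi$, and then $\sum_a\omega_a^{-1/2}\le4$.

For any $K\ge e$, the inequality $\log x\le x$ gives
\[
\log\omega_a\le2\log\frac{Km_a}{k_0}+\frac{2k_0\sqrt{\omega_a}}{Km_a}.
\]
Multiply by $m_a\kappa_a$, sum, and use $k_0\kappa_a=\Gamma/\omega_a$ together with \eqref{eq:cost}. This yields
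\[
\sum_am_a\kappa_a\log\omega_a\le256(\log K)\Psi+8\Gamma/K .
\]
The sum tested in line~\ref{ln:cap} is thus at most $8C_1[(128+256\log K)\Psi+8\Gamma/K]$. With $K=256C_1$ and $\Gamma\ge C\Psi$, this is at most $\Gamma/2$.

\medskip\noindent{\bf The error.}
In an ordinary round $s\ge\min(r,2^a)$, so $\nu/\gamma^2\le\kappa_a$. For large $C_1$, the choice of $\ell$ gives $\delta\le2(e\omega_am_a/k_0)^{-5}$. Each round uses new workers. By Lemma~\ref{lem:round}, a sound ordinary round has expected loss at most $k_0/\omega_a$ given the past. These bounds sum to at most $2k_0$. The losses include all errors made after a failure.

If no round fails, the algorithm stops either with $|M|\le k_0$, or at line~\ref{ln:final} in a sound round. In the second case Lemma~\ref{lem:final} applies with $\ell|M|\ge\Gamma/16$. We have $\Gamma\ge C\lambda_k^{-2}\log(k/q)$ for every $k>q$, so the expected number of errors is at most
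\[
8\sum_{k\ge1}\min(1,q^2/k^2)\le16q=k_0 .
\]
The expected total is at most $3k_0<\eps m$. \qed

\subsection{Proof of Lemma~\ref{lem:inner}}

We use three standard results.
\begin{itemize}
\item[(G)] For a real matrix $R$ and unit vectors $v_i$, we have $|\sum_{i,i'}R_{ii'}\,v_i\cdot v_{i'}|\le2\max_{z,z'}z^\top Rz'$, where $z,z'$ range over sign vectors. This is Grothendieck's inequality; see \cite{GV16}.
\item[(B)] Let $X_j$ be independent centered elements of a Hilbert space, with $|X_j|\le L$ and $\sum_j\E|X_j|^2\le V$. Then $\P[|\sum_jX_j|>x]\le2\exp(-x^2/(2V+2Lx/3))$ \cite[Theorem 3.4]{Pin94}.
\item[(S)] Let $\xi,\xi'$ be centered sub-Gaussian variables with variance proxy $1/s$, possibly dependent. The average of $n$ independent copies of $\xi\xi'$ deviates from its mean by more than $x$ with probability at most $2\exp(-cn\min(s^2x^2,sx))$ \cite[Sections 2.7--2.8]{V18}.
\end{itemize}

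\noindent{\bf The scores.}
Condition on $v$, and consider a new worker, whose index we omit. Define
\[
g=\frac1N\sum_{i\in M}f_i,\qquad h_v(u)=\E[Z(v)\mid u]=\frac1N\sum_{i\in M}t_if_i(u)v_i,\qquad W(u)=\E\big[|Z(v)|\bigm|u\big]+\frac1s .
\]
Then $\frac12\bar f_M\le g\le\bar f_M$, $|h_v|\le g$ and $W\ge|h_v|+1/s$. Given $u$, the vector $Z(v)$ is a sum of $s$ independent terms of norm at most $1/s$, one from each block. Hence $\E|Z(v)|^2\le\|g\|^2+1/s\le2\nu$.

Let $Z^{(i)}$ be $Z(v)$ without the term from the block containing $i$. Then $w_iY_i=(|Z^{(i)}|+2/s)Y_i$, and the two factors on the right are independent given $u$. Since $\E[Y_i\mid u]=t_if_i(u)/B$, we get $\E[x_i\mid v]=t_ib_i$, where
\[
b_i=\E\big[(|Z^{(i)}|+2/s)f_i(u)\big].
\]
The bound $|Z^{(i)}-Z(v)|\le1/s$ gives $\ip W{f_i}\le b_i\le3\ip W{f_i}$. Moreover, $|w_iY_i|\le3$ and
\[
\E(w_iY_i)^2\le B^{-1}\,\E(|Z(v)|+3/s)^2\le22\nu/B .
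\]
Applying (B) with $L=6$ and $V=22\nu\ell$ proves the second inequality of the lemma.

\medskip\noindent{\bf A nearly optimal $v$ gives good weights.}
Let $Q(v)=\E|Z(v)|^2$, and let $v^*_i=t_ie_1$ for a fixed unit vector $e_1$. Expanding the square shows that $Q(v^*)-Q(v)=\E\Delta(u)$, where
\[
\Delta=\frac1{N^2}\sum_{i,i'\text{ in different blocks}}f_if_{i'}\,(1-t_it_{i'}\,v_i\cdot v_{i'})\;\ge\;0 .
\]
The same sum over all pairs equals $g^2-|h_v|^2$. The pairs inside one block contribute at most $N^{-2}(\sum f_i)^2\le BN^{-2}\sum f_i$, with sums over that block. Together the blocks contribute at most $g/s$. Thus, pointwise,
\[
g\,(g-|h_v|)\le g^2-|h_v|^2\le\Delta+g/s,\qquad\text{and so}\qquad(g-W)_+^2\le g\,(g-W)_+\le\Delta .
\]
By the choice of $v$ in Algorithm~\ref{alg:score} and by (G),
\begin{equation}\label{eq:excess}
\|(\tfrac12\bar f_M-W)_+\|^2\le Q(v^*)-Q(v)\le\frac1\ell+4\max_{z,z'\in\{\pm1\}^M}\Big|\frac1n\sum_{j\le n}Z_j(z)Z_j(z')-\E[Z(z)Z(z')]\Big| .
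\end{equation}

\noindent{\bf Uniform concentration.}
Put $X=\ell\tau^2/\nu$. We may assume that $X$ exceeds a large constant, since otherwise the claim is trivial for small $c_0$. Then $1/\ell\le\tau/2$, and it suffices to bound the maximum in \eqref{eq:excess} by $\tau/8$.

Write $Z_j(z)=h_z(u_j)+\xi_j(z)$. By Hoeffding's lemma, $\xi_j(z)$ is centered and sub-Gaussian with variance proxy $1/s$, given $u_j$. The product $Z_j(z)Z_j(z')$ has four terms. We bound the deviation of the average of each by $\tau/32$, using $ns=N\ell$.

{\em The term $\xi(z)\xi(z')$.} Since $1/s\le\nu$ and $\tau\le\nu$, we have $\min(s^2\tau^2,s\tau)\ge s\tau^2/\nu$. By (S), the bound fails for a given pair $z,z'$ with probability at most $2e^{-cNX}$.

{\em The two cross terms.} These have mean zero. By the Chernoff bound, $\frac1n\sum_jg(u_j)^2\le2\nu$ except with probability $e^{-n\nu/3}\le e^{-X/3}$. Condition on types with this property. Then $\frac1n\sum_jh_z(u_j)\xi_j(z')$ has variance proxy at most $2\nu/(ns)$, so the bound again fails for a given pair with probability at most $2e^{-cNX}$. For these three terms, a union bound over at most $4^N$ pairs leaves probability $Ce^{-cX}$, because $X$ is large.

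{\em The term $h_zh_{z'}$.} Let $H(u)$ be the matrix with entries $f_i(u)f_{i'}(u)/N$. Its Frobenius norm is $\frac1N\sum_if_i(u)^2\le g(u)\le1$. The product $h_zh_{z'}$ is the inner product of $H$ with the matrix $(t_iz_it_{i'}z'_{i'}/N)$, whose Frobenius norm is at most $1$. So all the deviations are bounded at once by the Frobenius norm of $\frac1n\sum_jH(u_j)-\E H$. By (B) with $L=2$ and $V=n\nu$, this exceeds $\tau/32$ with probability at most $2e^{-cn\tau^2/\nu}\le2e^{-cX}$.

The total failure probability is $Ce^{-cX}\le2e^{-c_0X}$. \qed

\subsection{Proof of Theorem~\ref{thm:na-ub}}

Split the tasks into $\lceil m/r\rceil$ batches of size at most $r$. Each worker answers one whole batch. Inside a batch we have $s=|M|$ and $B=1$. We can therefore simulate $\textsc{Score}(M,\ell)$ by taking $2\ell$ unused workers of that batch and ignoring their answers outside $M$.

Put $k_0=\eps r/50$, and let $\bar a$ be the largest integer with $2^{-\bar a}\ge\lambda_*/4$. In each batch, run rounds $0,\dots,\bar a$ of Algorithm~\ref{alg:main} with this $k_0$ and without line~\ref{ln:cap}. Then label any remaining tasks arbitrarily. In ordinary round $a$ and in line~\ref{ln:final}, use respectively
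\[
\ell_a=\big\lceil C2^a(\log(e/\eps)+\bar a-a)\big\rceil,\qquad\ell_*=\big\lceil C\lambda_*^{-2}\log(1+1/k_0)\big\rceil .
\]
Recruiting $2\ell_*+2\sum_a\ell_a$ workers per batch in advance gives the stated budget.

Consider a batch with $m'$ tasks of quality below $\lambda_*$. An ordinary round has $|M|>2^a$, so $\nu=2^{-a}$. Since $|M|/k_0\le50/\eps$, Lemma~\ref{lem:round} bounds the expected loss of a sound ordinary round by $k_02^{a-\bar a}$. These bounds sum to at most $2k_0$.

Suppose that no round fails. If more than $k_0$ tasks remain after round $\bar a$, then $\|\bar f_M\|^2<\lambda_*/4$, and \eqref{eq:median} gives $|M|\le2m'$. If the batch stops at line~\ref{ln:final}, Lemma~\ref{lem:final} bounds the expected number of errors there by
\[
8m'+8|M|(1+1/k_0)^{-|M|}\le8m'+8k_0 .
\]
So the batch contributes at most $10k_0+8m'$ expected errors. The numbers $m'$ sum to at most $\eps m/50$, and there are at most $2m/r$ batches. The expected total is at most $28\eps m/50$. \qed

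\subsection{Proof of Theorem~\ref{thm:na-lb}}

Use the functions of Section~\ref{sec:pf-lb} with $s=\max(1,rk/m)$. Draw a uniform $k$-subset $K\subseteq[m]$. Give its tasks the function $f^{\lambda_k}$, and give the other tasks the constant $1/2$. The assignment is independent of $K$.

Given the assignment and $i\in K\cap T_j$, the count $d=|K\cap T_j\setminus\{i\}|$ is hypergeometric with mean at most $s$. Its exponential moments are at most those of the corresponding binomial \cite[Theorem 4]{H63}. Hence
\[
\E e^{d/(3s)}\le\exp\big(s(e^{1/(3s)}-1)\big)\le e^{1/2}.
\]
By \eqref{eq:mean} and \eqref{eq:J}, the conditional mean of $J_i(T_j\setminus\{i\})$ is at most $C/\kappa(\lambda_k,s)$. Apply Lemma~\ref{lem:kl}, and then Jensen's inequality over $K$ and over $i$. This gives
\[
\eps\ge\frac k{4m}\exp\Big(-\frac{C\,\Gamma}{m\,\kappa(\lambda_k,s)}\Big),
\]
which is the claim. \qed

\subsection{Proofs of Corollaries~\ref{cor:oracle} and~\ref{cor:gain}}

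\noindent{\bf Corollary~\ref{cor:oracle}.}
Jensen's inequality gives $J_i(S)\le\|f_i\|^2$, so the lower bound follows from \eqref{eq:alloc}. For the upper bound let $q=\eps m/50$. For $k>q$, the hypothesis gives $\kappa(\lambda_k,r)\le2/\lambda_k$ and
\[
\frac{\log(k/q)}{\lambda_k^2}\le\frac{50k\log(k/q)}{\lambda_k}\le100\sum_{k/2\le k'\le k}\frac{\log(2k'/q)}{\lambda_{k'}} .
\]
Hence $\Psi(\eps/50)\le C\Psi_0(\eps/100)$, and Theorem~\ref{thm:ub} applies.

\medskip\noindent{\bf Corollary~\ref{cor:gain}(a).}
Since $r\le m$, both $\Psi(4\eps)$ and $\Psi(\eps/50)$ are of order $m\kappa(\lambda_*,r)\log(1/\eps)$. This gives the adaptive formula. The non-adaptive upper bound is Theorem~\ref{thm:na-ub}. In Theorem~\ref{thm:na-lb}, the choice $k=m$ gives the first term. For the second term, take $k=\lceil12\eps m\rceil$ if $\eps r\ge1/100$, so that $\max(1,rk/m)\le C\eps r$. Otherwise take $k=\lceil m/r\rceil$, so that $rk/m\le2$.

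\medskip\noindent{\bf Corollary~\ref{cor:gain}(b).}
Put $\lambda_*=\lambda_{\lceil12\eps m\rceil}$. Theorem~\ref{thm:na-ub} gives $\Gna(600\eps)\le Cm\kappa(\lambda_*,r)/\eps$. The terms with $6\eps m\le k\le\lceil12\eps m\rceil$ in Theorem~\ref{thm:lb} give $\Gad(\eps)\ge c\,\eps m\,\kappa(\lambda_*,r)$. So the ratio is at most $C\eps^{-2}$.

Conversely, take $r=\lceil1/\eps\rceil$, $m=r^2$ and $k=\lceil7200\eps m\rceil\asymp r$. Let the first $k$ entries of the profile equal $x$, and let the rest equal $1/4$. For small enough $x$, Theorem~\ref{thm:ub} gives $\Gad(\eps)\le C/x^2$, while Theorem~\ref{thm:na-lb} gives $\Gna(600\eps)\ge cm/x^2$. \qed

\subsection{Proof of Theorem~\ref{thm:ind}}

Both families have the following two properties.
\begin{itemize}
\item[(P1)] The product $w_{y,z}w_{y',z}$ is nonnegative, and nondecreasing in $y$ and in $y'$. In particular $J_r$ is nondecreasing. Also $J_r(y)\ge\mu_y^2>0$.
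\item[(P2)] The mean $\mu_y$ is nondecreasing, and $\E|f_y-f_{y'}|$ is a fixed multiple of $|\mu_y-\mu_{y'}|$.
\end{itemize}

\noindent{\bf Lower bound.}
Almost surely, $J_i(S)\le J_r(y_i)$ for all $i$ and all $S\not\ni i$ with $|S|<r$. Let $\ell_i$ be the expected number of answers to task $i$ given $y_1,\dots,y_m$. For a uniform index $I$, put $X=2\ell_IJ_r(y_I)/(1-\rho^2)$. Lemma~\ref{lem:kl} gives $\E e^{-X}\le4\eps$, so the $y$-quantile of $X$ is at least $\log(y/4\eps)$. Since $y_I$ is uniform and $1/J_r$ is nonincreasing, the rearrangement inequality gives $\E[X/J_r(y_I)]\ge\Phi_r(4\eps)$. This proves (a).

\medskip\noindent{\bf Choosing the exams.}
Below, $o(1)$ tends to zero in probability, uniformly in $t$. Put $\pi_a=2^{-a}$, and choose $\bar a$ with $\eps/8\le\pi_{\bar a}<\eps/4$. Let $P$ consist of the first $\lceil\log m\rceil$ tasks. Give every $r$-subset of $P$ to $\lceil\sqrt m\rceil$ workers. This costs $o(m)$ and estimates all the corresponding joint laws of answers to total variation $o(1)$.

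Sort $P$ by the absolute value of the empirical mean answer, in increasing order. For $2\le a\le\bar a$, let $i_a$ be the task of rank $\lceil3\pi_a|P|/4\rceil$. Choose an $(r-1)$-subset $S_a\subseteq P\setminus\{i_a\}$ that maximizes the empirical value of $\E[\E[A_{i_a}\mid A_{S_a}]^2]$, and call that value $\hat J_a$. Let $\hat w_a\in[-1,1]$ be the empirical version of $\E[A_{i_a}\mid A_{S_a}]$, multiplied by the sign of the empirical mean of $A_{i_a}$.

The order statistic of $(y_i)_{i\in P}$ with the chosen rank tends to $3\pi_a/4$. Therefore
\[
\mu_{\pi_a/2}-o(1)\le\E f_{i_a}\le\mu_{\pi_a}+o(1),
\]
and the sign above equals $t_{i_a}$ with probability tending to one. By (P2), $\E|f_{i_a}-f_{y^*}|=o(1)$, where $y^*$ is the point of $[\pi_a/2,\pi_a]$ nearest to $y_{i_a}$. If $z$ lists the parameters of $S_a$, it follows that $\E|\hat w_a-w_{y^*,z}|=o(1)$.

The set $P$ contains a growing number of disjoint, independent $(r-1)$-tuples, and at most one of them contains $i_a$. With (P1), this gives
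\[
\hat J_a\ge J_r(\pi_a/2)-o(1),\qquad\E\hat w_a^2=\hat J_a+o(1).
\]
Now let a new worker answer $S_a$ and a task $i\notin P$. Then $\E[\hat w_at_iA_i]=\E[w_{y^*,z}w_{y_i,z}]+o(1)$, uniformly in $i$. By (P1), this is always at least $-o(1)$, and it is at least $\hat J_a-o(1)$ when $y_i\ge\pi_a$.

\medskip\noindent{\bf Labelling.}
Start with $M=[m]\setminus P$, and run rounds $a=2,\dots,\bar a$. Put $\delta_a=(\pi_{\bar a}/\pi_a)^2/8$. Split $M$ into $\lceil|M|/r\rceil$ groups of at most $r$ tasks. Give each group, together with $S_a$, to $\lceil C\log(2/\delta_a)/\hat J_a\rceil$ new workers. If the average of $\hat w_aA_i$ has absolute value at least $\hat J_a/2$, label task $i$ by its sign and remove it. Stop early if the budget would be exceeded. At the end, label the remaining tasks arbitrarily.

We first ignore the early stop. By (B), round $a$ labels a given task wrongly with probability at most $\delta_a$. It keeps a task with $y_i\ge\pi_a$ with probability at most $\delta_a\le1/8$. The groups are conditionally independent. Thus if $|M|\le4\pi_am$ before the round, then $|M|\le(\frac32\pi_a+o(1))m$ after it. By induction, $|M|\le4\pi_am$ holds before every round with probability tending to one, and at most $2\pi_{\bar a}m$ tasks remain at the end. The error is at most
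\[
\sum_a4\pi_a\delta_a+2\pi_{\bar a}+o(1)\le3\pi_{\bar a}+o(1).
\]
With probability tending to one, the number of answers is at most
\[
Cm\sum_a\frac{\pi_a\log(e\pi_a/\pi_{\bar a})}{J_r(\pi_a/2)}\le Cm\,\Phi_r(\eps/100),
\]
where term $a$ is compared with the integral over $[\pi_a/4,\pi_a/2]$. So the early stop occurs with probability tending to zero. Since $3\pi_{\bar a}<\eps$, this proves (b). \qed

\section{Discussion}\label{sec:disc}

With adaptive assignment and a large enough load, an unknown order on the tasks is enough to label at the price of a requester who knows the crowd. Without adaptivity, the same load can leave the error decaying only inversely with the budget. Adaptive assignment thus has two roles: it decides how many answers a task receives, and it decides which tasks are answered together.

Several questions remain. Our finite-sample results exclude workers who are worse than a coin. We allow them only in Theorem~\ref{thm:ind}, and only in the rank-one model. That theorem doubles the load, and its search for exams takes time exponential in $r$, so an efficient finite-sample version would be useful. For general profiles, the non-adaptive bounds differ by up to a factor $\log(1/\eps)$. Finally, we have not optimized the constants, either in the budget or in the argument of $\Psi$.

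\end{document}
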